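\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\cL{\mathcal{L}}
\def\cU{\mathcal{U}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\cO{\mathcal{O}}
\def\bbR{\mathbb{R}}
\def\d{{\rm d}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}

\begin{document}

\title{Moving Up the Cluster Tree Through Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arias-Castro and Qiao showed that the metric projection maps a regular level set of a density diffeomorphically onto any sufficiently close one, and left open what happens at the level of a saddle point. We find the sharp threshold at which their theorem fails near such a level. We then show that the correspondence with the gradient flow survives this failure. For a $C^3$ Morse--Smale density, successive projections onto levels at most $\eta$ apart reproduce the flow map between any two regular level sets with $L^1$ error $O(\eta)$, however many saddle points lie in between. Within any upper level set, they send a mass $O(\eta)$ to the wrong mode. Both orders are optimal.

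\medskip\noindent
{\em Keywords and phrases:} clustering; level sets; cluster tree; gradient flow; metric projection; saddle points; Morse--Smale functions
\end{abstract}

\section{\uppercase{Introduction}}

Two definitions of a cluster in terms of the population density date from 1975. For Hartigan \cite{hartigan}, clusters are the connected components of upper level sets, and together they form the cluster tree. For Fukunaga and Hostetler \cite{fukunaga}, a cluster is the set of points that gradient ascent carries to a given mode; see also \cite{chacon}.

\paragraph{Projecting between nearby levels}
Arias-Castro and Qiao \cite{AQ1} related the two definitions through the metric projection. They proved that it is a diffeomorphism from a regular level set onto the level set $\eta$ above it when $\eta$ is small enough \cite[Th 4.2, 7.1]{AQ1}, and that it follows the gradient as $\eta\to0$. They also proved that the gradient flow gives a diffeomorphism between two level sets with no critical level between them \cite[Th 4.6, 7.2]{AQ1}. Their argument for the projection uses the sufficient condition of Chazal, Lieutier and Rossignac \cite{chazal}, and does not identify how large $\eta$ can be. In their discussion they ask for a proof that crossing the level of a saddle point does not substantially affect the correspondence.

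\paragraph{Iterating the projection}
Successive projection onto moving sets goes back to Moreau \cite{moreau}, and was used with sublevel sets to construct descent curves in \cite{DIL}. For clustering, the closest result is the sequel \cite{AQ2}. It shows that, from a fixed point in the basin of a mode, successive projections reach that mode when $\eta$ is small enough, and that the misclustered mass tends to zero. The rate $O(\sqrt\eta)$ for this mass is announced there, with details omitted \cite[Sec 4.4]{AQ2}, in the framework of Chen, Genovese and Wasserman \cite{CGW}. In that framework the density is Morse--Smale with three bounded derivatives, and satisfies an additional condition (D) under which the flow moves away from the basin boundaries. Other hill-climbing methods are shown to be consistent in \cite{AQ3}. For a method based on gradient steps, Zhang and Chen \cite{ZC} obtain a rate under a condition similar to (D).

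\paragraph{Contribution}
We strengthen the projection theorem in two ways. First, we determine its range of validity near a saddle level, with constants that are explicit in the Hessian and cannot be improved (Theorem~\ref{thm:threshold}). Second, we carry the correspondence across saddle levels with no loss in rate: the composed projections approximate the flow map to order $\eta$ in $L^1$ (Theorem~\ref{thm:crossing}). This holds although single steps near a saddle point have length of order $\sqrt\eta$. We deduce that the misclustered mass in any upper level set is $O(\eta)$, without condition (D) (Theorem~\ref{thm:mass}), and we prove a matching lower bound (Theorem~\ref{thm:lower}).

\paragraph{Setting}
As in \cite{AQ1}, we work at the population level. The density $f$ is defined on $\bbR^d$ with $d\ge2$, is $C^2$, tends to zero at infinity, and has a nonsingular Hessian at each critical point in $\{f>0\}$. We say so when we need $f$ to be $C^3$. All levels are positive. A level is {\em regular} if it contains no critical point. A {\em saddle} is a critical point whose Hessian has eigenvalues of both signs.

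\section{\uppercase{Moving by projections: the cluster tree}}

Write $\cL_t=\{f=t\}$ and $\cU_t=\{f\ge t\}$. These sets are compact, and $\cU_t$ contains finitely many critical points. The cluster of $x$, denoted $\cC(x)$, is the component of $\cU_{f(x)}$ that contains $x$. For $t<s$ and $x\in\cL_t$, let $P_{t,s}(x)$ be the set of points of $\cL_s$ nearest to $x$. Calling $P_{t,s}$ a homeomorphism or a diffeomorphism includes the assertion that it is single-valued.

A {\em climb of mesh $\eta$} is a sequence $x_0,\dots,x_n$, $n\ge0$, whose levels $t_j=f(x_j)$ satisfy
\[
0<t_{j+1}-t_j\le\eta,\qquad t_{j+1}<\max_{\cC(x_j)}f,\qquad x_{j+1}\in P_{t_j,t_{j+1}}(x_j).
\]
The levels need not be evenly spaced, and ties may be broken in any way.

To move a point up to a target level $s\in(0,\infty]$, choose levels with gaps at most $\eta$ that end at $s$ (or tend to infinity if $s=\infty$), and climb along them. If level $s$ is reached, return the current point. If the current cluster does not rise above the next level, return a highest point of that cluster. We call this the {\em projection algorithm}. With $s=\infty$ and constant gaps it is Algorithm 1 of \cite{AQ2}, except that the latter also stops when a step lands outside the current cluster.

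\section{\uppercase{Moving by gradient lines: the gradient flow}}

Let $\gamma_x(\sigma)=\Phi_\sigma(x)$ solve $\dot\gamma_x=\nabla f(\gamma_x)$ with $\gamma_x(0)=x$. If $f(x)>0$, this line converges to a critical point $\gamma_x(\infty)$. For $0<f(x)\le s$, define the {\em flow map}
\[
\psi_s(x)=\begin{cases}\text{the point where $\gamma_x$ meets $\cL_s$},&\text{if there is one;}\\ \gamma_x(\infty),&\text{otherwise.}\end{cases}
\]
When all levels in $[t,s]$ are regular, $\psi_s:\cL_t\to\cL_s$ is the diffeomorphism studied in \cite{AQ1}. In general it is discontinuous.

The stable manifold $W^s(p)$ and the unstable manifold $W^u(p)$ of a critical point $p$ consist of the points whose gradient lines tend to $p$ in forward and in backward time, respectively. The stable manifold of a mode is its basin, which is open. We say that {\em transversality holds on $[t,s)$} if $W^u(p)$ is transverse to $W^s(q)$ for all saddles $p,q$ with $t\le f(p)<f(q)<s$. This is the Morse--Smale condition \cite[Ch 6]{BH}, restricted to the levels being crossed. It is vacuous when at most one of these levels contains a saddle.

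\section{\uppercase{Relating the two across saddle points}}

\subsection{How far one projection can go}

Let $p$ be a saddle, and suppose that it is the only critical point at its level $t_*$. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the largest and smallest {\em positive} eigenvalues of $\nabla^2f(p)$, and let $-\mu$ be the negative eigenvalue closest to zero. Set
\[
R_-=\Big(1-\frac{\lambda_{\min}}{\lambda_{\max}}\Big)^2,\qquad R_+=\Big(1+\frac{\mu}{\lambda_{\max}}\Big)^2 .
\]

\begin{thm}\label{thm:threshold}
For every $\eps>0$, the following holds for all levels $t<s$ close enough to $t_*$ with $s\ne t_*$. Let $R=(t-t_*)/(s-t_*)$.
\begin{itemize}
\item[(i)] If $R_-+\eps\le R\le R_+-\eps$, then $P_{t,s}$ is a $C^1$ diffeomorphism from $\cL_t$ onto $\cL_s$.
\item[(ii)] If $R\le R_--\eps$ or $R\ge R_++\eps$, then some point of $\cL_s$ belongs to $P_{t,s}(x)$ for no $x\in\cL_t$.
\end{itemize}
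\end{thm}

Let $\eta_*(t)$ be the supremum of the $\bar\eta$ such that $P_{t,t+\eta}$ is a homeomorphism onto $\cL_{t+\eta}$ for all $0<\eta<\bar\eta$. The theorem of \cite{AQ1} says that $\eta_*(t)>0$ at regular levels. Theorem~\ref{thm:threshold} gives, with $1/0=\infty$,
\[
\lim_{t\uparrow t_*}\frac{\eta_*(t)}{t_*-t}=1-\frac1{R_+},\qquad
\lim_{t\downarrow t_*}\frac{\eta_*(t)}{t-t_*}=\frac1{R_-}-1 .
\]
In particular, as we move up, the projection stops being a homeomorphism strictly before the topology of the level sets changes.

\subsection{The projections follow the flow through saddle points}

The flow map is constant along gradient lines. We measure how far it is from being constant along climbs by
\[
E_{\eta,s}(x)=\sup\big\{\|\psi_s(x_n)-\psi_s(x)\| : \text{$x=x_0,\dots,x_n$ is a climb of mesh $\eta$, } f(x_n)\le s\big\}.
\]
Let $s$ be regular or infinite. For small $\eta$, uniformly over $x\in\cU_t$, the output of the projection algorithm is $\psi_s(x_n)$, where $x_n$ ends the climb. Indeed, either $x_n\in\cL_s$, or $\cC(x_n)$ has height at most $\eta$ and so lies in the basin of its highest point. Thus $E_{\eta,s}(x)$ bounds the distance from the output to $\psi_s(x)$, for all choices of levels and nearest points at once. Integrals and measures are understood as outer ones where needed.

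\begin{thm}\label{thm:crossing}
Suppose that $f$ is $C^3$. Let $t<s$ be regular levels, with $s=\infty$ allowed, and suppose that transversality holds on $[t,s)$. Then there is $C$ such that, for all small $\eta$,
\[
\int_{\cL_t}E_{\eta,s}(x)\,\d x\le C\eta,
\]
where the integral is with respect to surface measure.
\end{thm}

For the crossing of a single saddle level, which is the question raised in \cite{AQ1}, no transversality is needed. The next result concerns the resulting partition of the population.

\begin{thm}\label{thm:mass}
Suppose that $f$ is $C^3$, that $t>0$, and that transversality holds on $[t,\infty)$. Then there is $C$ such that, for all small $\eta$, the set $\{x\in\cU_t:E_{\eta,\infty}(x)>0\}$ has volume and probability at most $C\eta$. From every other point $x\in\cU_t$, the projection algorithm with $s=\infty$ returns $\gamma_x(\infty)$.
\end{thm}

\begin{rem}
The conclusion also applies to Algorithm 1 of \cite{AQ2}. If $E_{\eta,\infty}(x)=0$, the gradient lines from $x_j$ and $x_{j+1}$ have the same limit, so $x_{j+1}\in\cC(x_j)$ at every step of the climb.
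\end{rem}

\section{\uppercase{Discussion}}

Near a saddle level the projection loses its topological property, at a threshold we can compute, but on average it keeps its accuracy. Theorems~\ref{thm:crossing} and~\ref{thm:mass} use one more derivative than \cite{AQ1}, and we do not address rates when transversality fails. The restriction to $\cU_t$ avoids assumptions on the tails. The proofs use neither $\int f=1$ nor $f\ge0$, only the compactness of $\cU_a$ for some $a<t$. Hence Theorem~\ref{thm:mass} covers the whole population when the density is the positive part of a $C^3$ Morse--Smale function that has a compact upper level set at some negative level.

Several ingredients of the proofs are known. The reading of a projection as a backward Euler step, and the bound on its length away from critical points, are from \cite{AQ2}. Lemma~\ref{lem:mult} is a perturbed form of the optimality condition for projecting onto a quadric \cite{more}. Comparing numerical and exact orbits near an equilibrium through a boundary value problem, as in Lemma~\ref{lem:two}, is classical \cite{beyn}. Indexing orbits by passage time and exit point is due to Shilnikov \cite{shilnikov}. Our induction over critical levels is in the spirit of the finite volume theorems of Harvey and Lawson \cite{HL} and Minervini \cite{minervini}. The new estimates are Lemmas~\ref{lem:side} and~\ref{lem:saddle}, which control the long steps taken near a saddle.

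\section{\uppercase{Proofs}}

\subsection{Preliminaries}

We write $B(x,\delta)$ for an open ball. Positive constants $c,C$ may change from line to line. They do not depend on $\eta$, on the radius $\delta$ used below, or on the climb.

When $f$ is $C^3$ we use two standard results \cite[Ch 2]{PdM}. By the {\em stable manifold theorem}, near a saddle $p$ the manifolds $W^s(p)$ and $W^u(p)$ are $C^2$ graphs over, and tangent to, the negative and positive eigenspaces of $\nabla^2f(p)$. The {\em inclination lemma} concerns a $C^1$ disk $D$ of the same dimension as $W^u(p)$ that meets $W^s(p)$ transversally at an interior point $z$. It states that, given a compact disk around $p$ in $W^u(p)$, for all large $T$ the set $\Phi_T(D)$ contains a disk through $\Phi_T(z)$ that is as $C^1$-close to the given one as desired.

\begin{lem}\label{lem:mult}
Let $y\in P_{t,s}(x)$, and suppose that $y$ is not a mode. Then $\nabla f(y)\neq0$ and $y-x=\tau\nabla f(y)$ with $\tau>0$. If $p$ is a critical point whose Hessian has largest eigenvalue $\lambda>0$, then $\tau\le1/\lambda+o(1)$ as $y\to p$, uniformly in $x$. When $f$ is $C^3$, the remainder is $O(\|y-p\|)$.
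\end{lem}

\begin{proof}
We have $f<s$ on the ball $B(x,\|y-x\|)$. If $y$ were critical, the directions $e$ with $e^\top\nabla^2f(y)e>0$ would form a nonempty symmetric open set. One of them would point into the ball, which is impossible. So $\nabla f(y)\ne0$, and this vector is an outer normal to the ball at $y$.

Take $0<\tau'<\min(\tau,2/\lambda)$ and a unit vector $e$ with $e^\top\nabla f(y)<0$. Put $h=-2\tau'e^\top\nabla f(y)$, so that $0<h\le C\|y-p\|$. Since $\|y+he-x\|^2=\|y-x\|^2+h^2(1-\tau/\tau')$, the point $y+he$ lies in the ball. Therefore
\[
0>f(y+he)-f(y)=\tfrac12h^2\big(e^\top\nabla^2f(p)e-1/\tau'+o(1)\big).
\]
Letting $e$ tend to a top eigenvector of suitable sign gives $1/\tau'\ge\lambda-o(1)$, and the bound on $\tau$ follows. The remainder is at most the oscillation of $\nabla^2f$ on $B(p,C\|y-p\|)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

Translate, and subtract a constant from $f$, so that $p=0$ and $t_*=0$. Then $t=Rs$. Let $H=\nabla^2f(0)$, $q(y)=\frac12y^\top Hy$, and $g_y(\tau)=f(y-\tau\nabla f(y))$. As $y\to0$, uniformly for bounded $\tau$,
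\begin{equation}\label{ray}
g_y(\tau)=q\big((I-\tau H)y\big)+o(\|y\|^2),\qquad
g_y'(\tau)=-y^\top H^2(I-\tau H)y+o(\|y\|^2).
\end{equation}

{\em Part (i).} We first show that each $y\in\cL_s$ admits $\tau(y)>0$ such that, with $Q(y)=y-\tau(y)\nabla f(y)$,
\begin{equation}\label{crit}
g_y(\tau(y))=t,\qquad g_y'<0\text{ on }[0,\tau(y)],\qquad \tau(y)\nabla^2f\prec I\text{ on }\bar B\big(Q(y),\|y-Q(y)\|\big).
\end{equation}
In an eigenbasis of $H$, the form $q((I-\tau H)y)-Rq(y)$ has the coefficient $\frac h2[(1-\tau h)^2-R]$ for each eigenvalue $h$. At $\tau=1/\lambda_{\max}$, the bracket is at most $-\eps$ if $h>0$ and at least $\eps$ if $h<0$. So the form is negative definite at some fixed $\tau_0<1/\lambda_{\max}$, uniformly in $R$. By \eqref{ray}, there is $\rho>0$ such that $g_y(\tau_0)<Rf(y)$ and $g_y'<0$ on $[0,\tau_0]$ whenever $0<\|y\|\le\rho$. For such $y$ in $\cL_s$, this gives the first two properties, with $\tau(y)<\tau_0$. The third holds if $\rho$ is small, because the ball lies in $B(0,C\rho)$. On the rest of $\cL_s$ the gradient is bounded below, so \eqref{crit} holds with $\tau(y)=O(s-t)$ when $t$ and $s$ are close enough to $0$.

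By the implicit function theorem, $\tau$ and $Q:\cL_s\to\cL_t$ are $C^1$. The function $z\mapsto\frac12\|z-Q(y)\|^2-\tau(y)f(z)$ is strictly convex on the ball in \eqref{crit} and is stationary at $y$. Another point of $\cL_s$ in that ball would give it a value no larger than at $y$, so there is none. Thus $P_{t,s}(Q(y))=\{y\}$, and $Q$ is injective. For $w\ne0$ tangent to $\cL_s$ at $y$,
\[
w^\top DQ(y)w=w^\top\big(I-\tau(y)\nabla^2f(y)\big)w>0 .
\]
Hence $Q$ is a diffeomorphism onto an open and closed subset of $\cL_t$. Since $R>0$, all levels in $[t,s]$ are regular, so $\cL_t$ and $\cL_s$ have the same finite number of components. Therefore $Q$ is onto, and $P_{t,s}=Q^{-1}$.

{\em Part (ii).} If $R\le R_--\eps$, then $s>0$, and we take $h=\lambda_{\min}$. If $R\ge R_++\eps$, then $s<0$, and we take $h=-\mu$. There is $y\in\cL_s$ with $Hy=hy$ and $\|y\|^2=O(|s|)$. If $y\in P_{t,s}(x)$, then Lemma~\ref{lem:mult} and \eqref{ray} give
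\[
R=g_y(\tau)/s=(1-\tau h)^2+o(1),\qquad 0<\tau\le1/\lambda_{\max}+o(1).
\]
This is at least $R_--o(1)$ in the first case and at most $R_++o(1)$ in the second, a contradiction. \qed

\subsection{Climbs as perturbed gradient lines}

From now on $f$ is $C^3$, climbs have mesh $\eta$, and $\eta$ is small. Fix $a\in(0,t)$ such that all levels in $[a,t)$ are regular. Let $r(x)$ be the distance from $x$ to the set of critical points in $\cU_a$. On $\cU_a$ we have $cr\le\|\nabla f\|\le Cr$.

\begin{lem}\label{lem:step}
Every step of a climb in $\cU_a$ has the form $x_{j+1}-x_j=\tau_j\nabla f(x_{j+1})$ with $\tau_j>0$. Its length $\ell_j$ satisfies
\[
\ell_j\le\frac{C\eta}{r(x_j)+\sqrt\eta},\qquad \ell_j^2\le C\eta\tau_j .
\]
\end{lem}

\begin{proof}
Let $L$ bound $\|\nabla^2f\|$ on a ball containing a neighborhood of $\cU_a$. If $\|\nabla f(x_j)\|^2\ge2L\eta$, moving a distance $2\eta/\|\nabla f(x_j)\|$ in the direction of the gradient raises $f$ by at least $\eta$. Otherwise $x_j$ is within $C\sqrt\eta$ of a critical point $p$. If $p$ is not a mode, moving a distance $C\sqrt\eta$ along a top eigenvector of $\nabla^2f(p)$, with the sign that makes the linear term nonnegative, raises $f$ by at least $\eta$. If $p$ is a mode, it is the highest point of $\cC(x_j)$, so the segment $[x_j,p]$ meets the next level set. This proves the first bound.

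It follows that $x_{j+1}$ is not a mode, as it would then be the highest point of $\cC(x_j)$. So Lemma~\ref{lem:mult} applies. Finally, $\ell_j^2=\tau_j\ell_j\|\nabla f(x_{j+1})\|$ and $\|\nabla f(x_{j+1})\|\le C(r(x_j)+\sqrt\eta)$.
\end{proof}

The {\em polygon} of a climb moves from $x_j$ to $x_{j+1}$ with velocity $\nabla f(x_{j+1})$. A {\em path} follows such a polygon up to any of its points, not necessarily a vertex, and follows the gradient flow afterwards. The {\em full path} of the climb switches at $x_n$. By Lemma~\ref{lem:step}, every path $z$ satisfies, except at its corners,
\begin{equation}\label{defect}
\|\dot z-\nabla f(z)\|\le\frac{C\eta}{r(z)+\sqrt\eta}.
\end{equation}

Fix $s$, regular or infinite, and consider only climbs in $\{a\le f\le s\}$. The {\em outcome} of a climb is $\psi_s(x_n)$. Let $\cO(X)$ be the set of outcomes of the climbs that start in $X$, and put
\[
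G(x,\delta)=\diam\cO\big(B(x,\delta)\big).
\]
This function is lower semicontinuous in $x$, nondecreasing in $\delta$, and at least $E_{\eta,s}(x)$. It is also bounded, so estimates of order $\delta$ need only be proved for small $\delta$. We use two facts repeatedly.
\begin{itemize}
\item[(F1)] If the full path of a climb visits a point $z$ with $r(z)\ge c$ and $f(z)<s$, then its outcome lies in $\cO(B(z,C\eta))$.
\item[(F2)] If finitely many open balls $B_l$ cover a connected set $Z\subset\{a\le f\le s\}$, and each meets $Z$, then $\diam\cO(\bigcup_lB_l)\le\sum_l\diam\cO(B_l)$.
\end{itemize}
For (F1), restart the climb at the next vertex, or take the one-point climb at $z$ if the polygon has already ended. For (F2), any two of the balls are linked by a chain in which consecutive balls share a point of $Z$, and hence an outcome.

\begin{lem}\label{lem:regular}
Let $a<f(z)<s$. The following hold for $x$ near $z$ and for small $\delta\ge\eta$, with constants depending on $z$ and $T$.
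\begin{itemize}
\item[(a)] If $\nabla f(z)\ne0$, $T\ge0$ and $f(\Phi_T(z))<s$, then $G(x,\delta)\le G(\Phi_T(x),C\delta)$.
\item[(b)] If $\gamma_z$ meets $\cL_s$, then $G(x,\delta)\le C\delta$.
\item[(c)] If $\gamma_z(\infty)$ is a mode below level $s$, then $G(x,\delta)=0$.
\end{itemize}
\end{lem}

\begin{proof}
If $\nabla f(z)\ne0$, the right side of \eqref{defect} is $O(\eta)$ near $\gamma_z([0,T])$. By Gronwall's inequality, paths from $B(x,\delta)$ stay within $C\delta$ of $\gamma_x$ up to time $T$. With (F1), this gives (a).

For (b), take $T$ with $f(\Phi_T(z))>s$. A full path from $B(x,\delta)$ visits its outcome, which lies in $\cL_s$, at some time $\sigma\le T$. Then $|f(\gamma_x(\sigma))-s|\le C\delta$. So $\gamma_x(\sigma)$, and with it the outcome, is within $C\delta$ of $\psi_s(x)$.

For (c), a small cluster around the mode lies in its basin, at positive distance from the rest of the upper level set. Steps have length $O(\sqrt\eta)$, so no climb leaves it. Now use (a).
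\end{proof}

\subsection{Passing a saddle}\label{sec:saddle}

Let $p$ be a saddle with $a<f(p)<s$, whose Hessian $H$ has $k$ positive eigenvalues. Write $x-p=(x^+,x^-)\in\bbR^k\times\bbR^{d-k}$ in an orthonormal eigenbasis. Locally, $W^s(p)=\{x^+=\varphi(x^-)\}$ and $W^u(p)=\{x^-=\tilde\varphi(x^+)\}$. We identify points near $p$ with their $C^2$ coordinates
\[
z=(u,v),\qquad u=x^+-\varphi(x^-),\qquad v=x^--\tilde\varphi(x^+),
\]
and put $|z|=\max(\|u\|,\|v\|)$. The gradient field becomes $Hz+N(z)$, where $N=(N_u,N_v)$ is $C^1$, $DN(0)=0$, $N_u(0,v)=0$ and $N_v(u,0)=0$.

Let $2\alpha$ be the smallest modulus of an eigenvalue of $H$. Fix a small $\rho\le1/4$ such that, on the box $\{|z|\le2\rho\}$, we have $a<f<s$, the nearest critical point is $p$, and $N$ is $\alpha/4$-Lipschitz. Let $\beta\ge4\alpha$ be a Lipschitz constant of the field on the box, and set $\kappa=\alpha/\beta\le1/4$. The {\em defect} of a curve in the box is $\xi=\dot z-Hz-N(z)$. We have
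\begin{equation}\label{hyp}
\frac{\d}{\d\sigma}\|u\|\ge\alpha\|u\|-|\xi|,\qquad \frac{\d}{\d\sigma}\|v\|\le-\alpha\|v\|+|\xi| .
\end{equation}
For paths, $|\xi|\le C\eta/(|z|+\sqrt\eta)$ by \eqref{defect}.

\begin{lem}\label{lem:side}
There is $K$ such that any path starting with $|z|\le\rho/2$ and $\|u\|\ge K\eta^{1/\min(k,2)}$ reaches $\{\|u\|=\rho\}$ in finite time, and satisfies $u\ne0$ and $\|v\|<\rho$ until then.
\end{lem}

\begin{proof}
Since $|\xi|\le C\sqrt\eta$, the claim about $v$ and the case $k\ge2$ follow from \eqref{hyp}. Let $k=1$, and let $\lambda$ be the positive eigenvalue. It suffices to show that $u$ does not vanish on the polygon.

The function $\nabla u^\top\nabla f$ vanishes on $\{u=0\}$, and its derivative in $x^+$ is $\lambda+O(|z|)$. So $\nabla u^\top\nabla f=mu$ with $m=\lambda+O(|z|)$. Write $u_j=u(x_j)$ and $m_j=m(x_{j+1})$. A Taylor expansion at $x_{j+1}$ gives, for some $\bar x_j\in[x_j,x_{j+1}]$,
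\begin{equation}\label{rec}
u_j=(1-\tau_jm_j)u_{j+1}+\tfrac12(x_{j+1}-x_j)^\top\nabla^2u(\bar x_j)(x_{j+1}-x_j).
\end{equation}
The last term is $O(\eta\tau_j)$ by Lemma~\ref{lem:step}. For small $\rho$ we have $\lambda/2\le m_j\le2\lambda$, and $\tau_j\le2/\lambda$ by Lemma~\ref{lem:mult}. If $u_j\ge K\eta$ with $K$ large, then
\begin{equation}\label{rec2}
(1-\tau_jm_j)u_{j+1}\ge(1-C\tau_j/K)u_j\ge K\eta/2 .
\end{equation}

Suppose that $\tau_jm_j\ge1$. Then $\|\nabla f(x_{j+1})\|=\ell_j/\tau_j\le C\sqrt\eta$, so $x_{j+1}$ is within $C\sqrt\eta$ of $p$. Lemma~\ref{lem:mult} now gives $\tau_jm_j\le1+C\sqrt\eta$. The left side of \eqref{rec2} is thus at most $C\eta$, a contradiction for large $K$.

Hence $\tau_jm_j<1$, and \eqref{rec2} gives $u_{j+1}\ge u_j$ once $C/K\le\lambda/2$. On the segment, $u\ge u_j-C\ell_j^2>0$. We conclude by induction on $j$. Negative $u$ is treated symmetrically.
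\end{proof}

Call a $C^1$ map $h:\{\|u\|<2\rho\}\to\bbR^{d-k}$ {\em $\eps$-flat} if $\|h\|\le\eps$ and $\|Dh\|\le\eps$ everywhere. We always take $\eps\le\rho$.

\begin{lem}\label{lem:two}
Let $z=(u,v)$ be a curve with defect $\xi$, and let $y=(\bar u,\bar v)$ be a gradient line that starts on the graph of an $\eps$-flat $h$. Suppose that both stay in the interior of the box on $[0,T]$. Let $W(\sigma)=1$ or $W(\sigma)=e^{\alpha\min(\sigma,T-\sigma)}$. Then
\[
\sup_{[0,T]}\frac{|z-y|}{W}\le4\Big(\|v(0)-h(u(0))\|+\|u(T)-\bar u(T)\|+\frac1\alpha\sup_{[0,T]}\frac{|\xi|}W\Big).
\]
\end{lem}

\begin{proof}
Call the left side $M$. Apply variation of constants to $v-\bar v$ forward from $0$, and to $u-\bar u$ backward from $T$. Both kernels are bounded by $e^{-2\alpha|\sigma-\sigma'|}$, while $W\ge1$ and $W(\sigma')\le e^{\alpha|\sigma-\sigma'|}W(\sigma)$. Hence
\[
M\le\|v(0)-\bar v(0)\|+\|u(T)-\bar u(T)\|+M/4+\alpha^{-1}\sup(|\xi|/W).
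\]
Since $W(0)=1$, the first term is at most $\|v(0)-h(u(0))\|+M/2$.
\end{proof}

We also need a uniform form of the inclination lemma. Given $\eps'\le\rho$, the following holds for small $\eps$. If $h$ is $\eps$-flat and $T\ge0$, the gradient lines that start on its graph and keep $\|u\|<2\rho$ up to time $T$ fill, at that time, the graph of an $\eps'$-flat map $h_T$. Indeed, $\|v\|\le\eps$ along these lines. The slope $\varsigma$ of a transported tangent vector satisfies $\dot\varsigma\le-2\alpha\varsigma+\|\partial_uN_v\|$ while $\varsigma\le1$, and $\partial_uN_v\to0$ uniformly as $v\to0$. So slopes stay below $\eps'$, and $u(0)\mapsto u(T)$ is a local diffeomorphism. It is injective by Lemma~\ref{lem:two}. Since $\|u\|$ is nondecreasing along the flow, its image is closed in the ball $\{\|u\|<2\rho\}$, and so is the whole ball.

Let $S=\{\theta\in\bbR^k:\|\theta\|=\rho\}$, with its surface measure (counting measure if $k=1$). The next lemma transfers a bound on $G$ from the exit of the box to its entrance.

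\begin{lem}\label{lem:saddle}
Suppose that, for some $\eps'>0$, every $\eps'$-flat $h$ and every $\delta\ge\eta$ satisfy
\begin{equation}\label{exit}
\int_SG\big((\theta,h(\theta)),\delta\big)\,\d\theta\le C\delta .
\end{equation}
Then there are $\eps>0$ and $C$ such that every $\eps$-flat $h$ and every $\delta$ with $\eta\le\|h(0)\|^{1/2}\delta$ satisfy
\[
\int_{\|u\|\le\eps}G\big((u,h(u)),\delta\big)\,\d u\le C\delta .
\]
\end{lem}

\begin{proof}
Take $\eps$ small enough that all the $h_T$ are $\eps'$-flat. We may assume that $\delta$ is small, and we note that $\eta\le\delta$. For $\omega=(T,\theta)\in[0,\infty)\times S$, let $y_\omega$ be the gradient line on $[0,T]$ that starts on the graph of $h$ and ends at $\Out(\omega):=(\theta,h_T(\theta))$. Let $\In(\omega)$ be its initial $u$-coordinate, and set $r_\omega=\sqrt\delta+\min|y_\omega|$. We say that $\omega$ has {\em scale} $i$ if $2^{-i}\le r_\omega<2^{1-i}$. Only the finitely many $i\ge1$ with $4^i\delta<4$ occur. For these, put
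\[
\delta_i=2^{(1-\kappa)i}\delta\in[\delta,2\sqrt\delta].
\]

For a large constant $K'$, the set $\{\|u\|\le K'\delta^{1/\min(k,2)}\}$ has volume $O(\delta)$ and can be ignored. Fix $u_0$ outside it with $\|u_0\|\le\eps$, and let $x=(u_0,h(u_0))$. Lemma~\ref{lem:side} applies to every path $z$ from $B(x,\delta)$. Let $T$ be the first time at which $\|u\|=\rho$ on this path, let $\omega=(T,u(T))$, and let $i$ be the scale of $\omega$. We call $z(T)$ the exit point. If $\eps$ is small, then $T\ge2$.

{\em Step 1: the path is close to $y_\omega$ at both ends.} We claim that
\begin{equation}\label{shadow}
\|u_0-\In(\omega)\|+|z(T)-\Out(\omega)|\le C\delta_i .
\end{equation}
Lemma~\ref{lem:two} with $W=1$ gives $|z-y_\omega|\le C\sqrt\delta$ on $[0,T]$. Hence
\[
|\xi|\le\frac{C\eta}{|z|+\sqrt\eta}\le\frac{C\sqrt{\eta\delta}}{|z|+\sqrt\delta}\le\frac{C\sqrt{\eta\delta}}{|y_\omega|+\sqrt\delta}\le C\delta\,\|h(0)\|^{1/4}\,r_\omega^{\kappa-1}\,|y_\omega|^{-\kappa}.
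\]
Both $|y_\omega(0)|$ and $|y_\omega(T)|$ are at least $\|h(0)\|/2$, so $|y_\omega(\sigma)|\ge\frac12\|h(0)\|e^{-\beta\min(\sigma,T-\sigma)}$. Since $\kappa\le1/4$ and $\kappa\beta=\alpha$, we obtain $|\xi(\sigma)|\le C\delta_ie^{\alpha\min(\sigma,T-\sigma)}$. Apply Lemma~\ref{lem:two} again, with the exponential weight. That weight equals $1$ at both ends, so \eqref{shadow} follows.

{\em Step 2: a grid at each scale.} Let $\Delta_i=2^{i-2}\delta_i<1$ and $T_i=2(i+1)/\alpha$. Let $\Theta_i$ be a maximal $\delta_i$-separated subset of $S$. Let $\cG_i$ be the set of pairs $(T',\theta')$ in which $T'\in[0,T_i+1]$ is a multiple of $\Delta_i$ and $\theta'\in\Theta_i$. We claim that some $\omega'\in\cG_i$ satisfies
\begin{equation}\label{grid}
\|\In(\omega)-\In(\omega')\|+|\Out(\omega)-\Out(\omega')|\le C\delta_i .
\end{equation}
Choose $\theta'$ within $\delta_i$ of $u(T)$.

If $T\le T_i$, choose $T'$ within $\Delta_i$ of $T$. Take a subinterval of $[0,T]$ of length $2$ that contains a minimizer of $|y_\omega|$. On it, $|y_\omega|\le e^{2\beta}r_\omega$. Rescale time linearly on this subinterval only, so that the total duration becomes $T'$. The resulting curve has defect at most $Cr_\omega|T-T'|\le C\delta_i$. Comparing it with $y_{\omega'}$ by Lemma~\ref{lem:two}, with $W=1$, gives \eqref{grid}.

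If $T>T_i$, choose $T'\ge T_i$. By \eqref{hyp}, $|y_\omega(T/2)|\le e^{-\alpha T/2}\le2^{-i-1}$, so $\sqrt\delta\ge2^{-i-1}$. By \eqref{hyp} again, $\In(\omega)$, $\In(\omega')$, $h_T$ and $h_{T'}$ all have norm at most $e^{-\alpha T_i}\le4^{-i-1}\le\delta$. So \eqref{grid} holds in this case too.

{\em Step 3: summation.} The exit points of all paths from $B(x,\delta)$ form a connected set. Indeed, the union of this ball and of the polygons issued from it, stopped at $\{\|u\|=\rho\}$, is a connected subset of $\{0<\|u\|\le\rho,\ \|v\|<\rho\}$. The exit points are its image under the continuous map that follows the flow until $\|u\|=\rho$. Therefore (F1), (F2), \eqref{shadow} and \eqref{grid} give
\begin{equation}\label{sum}
G(x,\delta)\le\sum_i\sum_{\omega'\in\cG_i}\mathbf 1\big\{\|u_0-\In(\omega')\|\le C\delta_i\big\}\,G\big(\Out(\omega'),C\delta_i\big).
\end{equation}
The caps of radius $\delta_i/2$ around the points $\theta'\in\Theta_i$ are disjoint, and each has measure at least $c\delta_i^{k-1}$. For $\theta$ in the cap around $\theta'$, we have $G(\Out(T',\theta'),C\delta_i)\le G(\Out(T',\theta),C'\delta_i)$ with a larger constant $C'$. So \eqref{exit}, applied to $h_{T'}$, yields
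\begin{equation}\label{net}
\sum_{\theta'\in\Theta_i}G\big(\Out(T',\theta'),C\delta_i\big)\le C\delta_i^{2-k}.
\end{equation}
There are at most $Ci/\Delta_i$ values of $T'$. The integral of \eqref{sum} over $u_0$ is thus at most
\[
C\sum_i\delta_i^k\cdot\frac i{\Delta_i}\cdot\delta_i^{2-k}\le C\sum_i i\,2^{-i}\delta_i= C\delta\sum_i i\,2^{-\kappa i}\le C\delta. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:crossing}}

Let $g_0$ be a $C^1$ map from a neighborhood of $0$ in $\bbR^m$, $m\ge0$, such that $z=g_0(0)$ is a noncritical point with $a<f(z)<s$. Call $g_0$ {\em admissible} if it is transverse at $0$ to $W^s(p)$ for every saddle $p$ with $f(p)<s$.

{\em Claim: if $g_0$ is admissible, there are a neighborhood $V$ of $0$ and a constant $C$ such that, for all $g$ close enough to $g_0$ in $C^1$ norm, all small $\eta$ and all $\delta\ge\eta$,}
\begin{equation}\label{claim}
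\int_VG(g(w),\delta)\,\d w\le C\delta .
\end{equation}

If $z$ lies on none of these stable manifolds, this follows from Lemma~\ref{lem:regular}(b,c). For $z\in W^s(p)$, we use downward induction on $f(p)$.

Consider the sphere $S\times\{0\}\subset W^u(p)$. Its tangent space and $\nabla f$ together span the tangent space of $W^u(p)$, and $\nabla f$ is tangent to every stable manifold. By transversality, the local parameterizations of this sphere are therefore admissible. Its points lie above level $f(p)$, so the claim is already known for them. By compactness, \eqref{exit} holds. Let $\eps$ be given by Lemma~\ref{lem:saddle}.

Split $w=(w',w'')\in\bbR^k\times\bbR^{m-k}$ so that $g_0(\cdot,0)$ is transverse to $W^s(p)$ at $0$. Near $0$, this map embeds a $k$-disk. By the inclination lemma, for some fixed $T$ the image of the disk under $\Phi_T$ contains a graph through $\Phi_T(z)$, over a neighborhood of $\{\|u\|\le2\rho\}$, whose height and slope are below $\eps/2$. Its height at $u=0$ is nonzero, because $\Phi_T(z)\ne p$.

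Consequently, for $g$ close to $g_0$ and $w''$ small, the image of $\Phi_T\circ g(\cdot,w'')$ contains the graph of an $\eps$-flat $h$ with $\|h(0)\|\ge c$. On a fixed small neighborhood of $w'=0$, this map takes its values in the part of the graph over $\{\|u\|\le\eps\}$, and its $u$-coordinate is uniformly bi-Lipschitz. By Lemma~\ref{lem:regular}(a), $G(g(w),\delta)\le G(\Phi_T(g(w)),C\delta)$, and we may enlarge $C$ so that $\eta\le\|h(0)\|^{1/2}C\delta$. Lemma~\ref{lem:saddle} bounds the integral over $w'$ by $C\delta$. Integrating over $w''$ proves the claim.

The local parameterizations of $\cL_t$ are admissible, because $\cL_t$ is a hypersurface transverse to $\nabla f$. The theorem follows from \eqref{claim} with $\delta=\eta$ and the compactness of $\cL_t$. \qed

\subsection{Proof of Theorem~\ref{thm:mass}}

Take $s=\infty$ and write $E=E_{\eta,\infty}$. The claim \eqref{claim} did not use the regularity of $t$. Outcomes are now critical points, so $G(x,\eta)\ge c$ wherever $E(x)>0$. By compactness, it suffices to show that each point of $\cU_t$ has a neighborhood on which $\int G(x,\eta)\,\d x=O(\eta)$, or in which $\{E>0\}$ has volume $O(\eta)$.

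At a noncritical point, apply \eqref{claim} to a translation of the identity map. At a mode, apply Lemma~\ref{lem:regular}(c). At a saddle, \eqref{exit} has been verified above. Apply Lemma~\ref{lem:saddle} with $h\equiv v$ and $\delta=\eta\|v\|^{-1/2}$, and integrate over $0<\|v\|\le\eps$. The result is $O(\eta)$, since $\|v\|^{-1/2}$ is integrable.

It remains to treat a local minimum, which we place at $0$. We use the notation of Section~\ref{sec:saddle} with $k=d$, $u=x$ and no coordinate $v$. Then \eqref{hyp} and Lemma~\ref{lem:two} still hold. For a large constant $K$, the ball $B(0,2K\sqrt\eta)$ has volume $O(\eta)$ and can be ignored. Outside $B(0,K\sqrt\eta/2)$, the norm increases along paths.

{\em Case $d\ge3$.} The sphere $S$ is transverse to $\nabla f$, so \eqref{claim} gives $\int_SG(\theta,\delta)\,\d\theta\le C\delta$ for $\delta\ge\eta$. Let $2^{-i}\le\|x\|<2^{1-i}$, where $K\sqrt\eta\le2^{-i}\le\rho/4$, and put $\eta_i=2^i\eta\le2^{-i}$. A path from $B(x,\eta)$ has defect at most $C\eta_i$. If it reaches $S$ at time $T$ and at the point $\theta$, Lemma~\ref{lem:two} gives $\|x-\Phi_{-T}(\theta)\|\le C\eta_i$. Hence $\rho e^{-\beta T}\le C2^{-i}$, and $\Phi_{-T}$ is Lipschitz on $\bar B(0,\rho)$ with constant $e^{-\alpha T}\le C2^{-\kappa i}$.

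Let $\Theta_i$ be a maximal $2^{\kappa i}\eta_i$-separated subset of $S$, and let $\theta'\in\Theta_i$ be nearest to $\theta$. Then $x$ is within $C\eta_i$ of the part of the backward gradient line from $\theta'$ that lies in $B(0,C2^{-i})$. That part has length at most $C2^{-i}$, so its $C\eta_i$-neighborhood has volume at most $C2^{-i}\eta_i^{d-1}$. Arguing as for \eqref{sum} and \eqref{net}, the integral of $G(\cdot,\eta)$ over the shell is at most
\[
C2^{-i}\eta_i^{d-1}\sum_{\theta'\in\Theta_i}G(\theta',C2^{\kappa i}\eta_i)\le C2^{-i}\eta_i^{d-1}(2^{\kappa i}\eta_i)^{2-d}=C\eta\,2^{-\kappa(d-2)i}.
\]
The sum over $i$ is $O(\eta)$.

{\em Case $d=2$.} The same sum would lose a logarithm, so we argue directly. Let $\Sigma$ be the union of the stable manifolds of the saddles in $\cU_a$. Near $0$, it consists of finitely many gradient lines issued from $0$. Along such a line $\Gamma$, the angle $\vartheta$ of $\nabla f$ in an eigenbasis of the Hessian at $0$ satisfies
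\[
\dot\vartheta=-\tfrac12(\lambda_1-\lambda_2)\sin2\vartheta+O(\|x\|),
\]
where $\lambda_1,\lambda_2$ are the eigenvalues. In backward time, $\|x\|$ decays exponentially, at a rate between $\alpha$ and $\beta$. If $\lambda_1\ne\lambda_2$, any angle with $\sin2\vartheta\ne0$ is eventually crossed in one direction only, and cannot be a limit. So $\vartheta$ tends to a zero of $\sin2\vartheta$. The zeros are simple, so the convergence is exponential by variation of constants. Whether or not $\lambda_1=\lambda_2$, we get $|\dot\vartheta|\le C\|x\|^b$ for some $b\in(0,1)$. Thus $\Gamma$ has a tangent at $0$ and curvature at most $C\|x\|^{b-1}$.

After shrinking $\rho$, each $\Gamma\cap B(0,3\rho)$ is, in suitably rotated coordinates, a graph $w_2=\phi(w_1)$ with $w_1>0$, $|\phi'|\le1/8$ and $|\phi''|\le Cw_1^{b-1}$. Let $\chi=w_2-\phi(w_1)$. As in Lemma~\ref{lem:side}, $\nabla\chi^\top\nabla f=m\chi$. Here $c\le m\le C$, because the Hessian at $0$ is positive definite and $\phi'\to0$ at $0$. The zone
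\[
Z_\Gamma=\big\{x\in B(0,2\rho): w_1>0,\ |\chi(x)|\le K\eta\|x\|^{b-1}\big\}
\]
has area $O(\eta)$. Its part outside $B(0,K\sqrt\eta)$ lies in the sector $|w_2|\le w_1/4$.

Let $x_j\notin Z_\Gamma$ be a point of a climb with $K\sqrt\eta\le\|x_j\|<\rho$. Then $\ell_j\le C\|x_j\|/K^2$ and $\tau_j\le C/K^2$. If the step meets the sector above, it lies in the sector $|w_2|\le w_1$, and the expansion \eqref{rec} for $\chi$ reads
\[
\chi(x_j)=(1-\tau_jm_j)\chi(x_{j+1})+O\big(\tau_j\eta\|x_j\|^{b-1}\big).
\]
For large $K$, this shows that $\chi(x_{j+1})$ has the sign of $\chi(x_j)$ and at least its modulus. On the segment, $|\chi|\ge|\chi(x_j)|-C\eta\|x_j\|^{b-1}>0$. Since $\|x_{j+1}\|\ge\|x_j\|$, we conclude, whether or not the step meets the sector, that it avoids $\Gamma$ and that $x_{j+1}\notin Z_\Gamma$. So a climb that starts outside the zones and the small ball stays in one basin up to its first vertex $y$ with $\|y\|\ge\rho$, if there is one. Moreover $\dist(y,\Sigma)\ge cK\eta$.

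Since $K$ may be taken large, it is now enough to show that $E(y)=0$ whenever $\rho\le\|y\|\le2\rho$ and $\dist(y,\Sigma)\ge C_0\eta$, for some constant $C_0$. By compactness we may work near one point of this annulus. If that point lies in the basin of a mode, use Lemma~\ref{lem:regular}(c). If it lies in $W^s(q)$ for a saddle $q$, fix $T$ such that $\Phi_T$ sends a neighborhood of it very close to $q$. In the coordinates at $q$, we have $|u(\Phi_T(y))|\ge c\dist(y,\Sigma)$. By Lemma~\ref{lem:side} and \eqref{hyp}, for large $C_0$ all paths from $B(\Phi_T(y),C\eta)$ exit with the same sign of $u$ and with $v$ small. So they exit near one point of $W^u(q)$, which by transversality lies in the basin of a mode. Then (F1) and Lemma~\ref{lem:regular}(a,c) give $G(y,\eta)=0$. \qed

\section{\uppercase{Finer results}}

We finish by showing that the order $\eta$ cannot be improved. The hypothesis on third derivatives below can always be arranged by a $C^3$-small change of $f$ near the saddle.

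\begin{thm}\label{thm:lower}
Suppose that $f$ is $C^3$. Let $p$ be a saddle with $f(p)>t$ whose Hessian has exactly one positive eigenvalue, with eigenvector $e$. Suppose that the two gradient lines leaving $p$ end at different modes, and that $D^3f(p)[e,w,w]\ne0$ for some $w\perp e$. Run the projection algorithm with $s=\infty$, gaps equal to $\eta$, and ties broken as a function of the current point. Then, for small $\eta$, the points $x\in\cU_t$ whose output differs from $\gamma_x(\infty)$ have probability at least $c\eta$. Moreover, $\int_{\cL_{t'}}E_{\eta,\infty}\ge c\eta$ for some fixed regular level $t'>t$.
\end{thm}

\begin{proof}
Use the coordinates of Section~\ref{sec:saddle}, and denote the eigenvalues by $\lambda,-\mu_2,\dots,-\mu_d$. Gradient lines that start close to $p$ with $u\ne0$ exit close to $(\pm\rho,0)$. So, near $p$, the sets $\{u>0\}$ and $\{u<0\}$ lie in two different basins.

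Expanding the identity $\nabla u^\top\nabla f=0$ on $W^s(p)$ to second order gives
\[
\partial_{ij}\varphi(0)=-\frac{\partial_{1ij}f(p)}{\lambda+\mu_i+\mu_j},\qquad i,j\ge2 .
\]
Hence $\nabla^2\varphi(0)\ne0$. Along $W^s(p)$, the last $d-1$ components of $\nabla f$ form a local diffeomorphism at $p$. So there are points $z\in W^s(p)$, arbitrarily close to $p$, at which $\nabla f^\top\nabla^2u\,\nabla f\ne0$. Fix one, and change the sign of $u$ if needed so that this quantity is positive.

In a small ball around $z$, both $\tau_j$ and $\ell_j$ are of exact order $\eta$, and the last term of \eqref{rec} is at least $2c_0\eta^2$ for some $c_0>0$. Since $0<\tau_jm_j\le C\eta$, it follows that $u_{j+1}\le u_j-c_0\eta^2$ whenever $u_j\le c_1\eta$, if $c_1$ is small. For small $c_2$, climbs from the concentric ball of half the radius stay in the ball for $n=\lceil c_2/\eta\rceil$ steps. Take $c_1<c_0c_2$, and let $V$ be the part of the smaller ball where $0<u<c_1\eta$. For $x_0\in V$ we have $u_n<0$, so $x_0$ and $x_n$ lie in different basins. With $t'=f(z)$, the set $V\cap\cL_{t'}$ has surface measure at least $c\eta$. This proves the last assertion.

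The algorithm has the same output from $x_0$ as from $x_n$, so it is wrong at one of them. To compare volumes, note that a step from $x$ to $y$ in the ball satisfies $x=y-\tau\nabla f(y)$ and $\eta=\tau A(y,\tau)$, where
\[
A(y,\tau)=\int_0^1\nabla f(y)^\top\nabla f\big(y-\sigma\tau\nabla f(y)\big)\,\d\sigma
\]
is Lipschitz and bounded below. Two such steps therefore satisfy $|\tau-\tilde\tau|\le C\eta\|y-\tilde y\|$, and so $\|x-\tilde x\|\le(1+C\eta)\|y-\tilde y\|$. Thus $x_0$ is a $C$-Lipschitz function of $x_n$. It follows that $V$ is covered by the misclustered subset of $\cU_t$ and a $C$-Lipschitz image of part of that subset. Since $V$ has volume at least $c\eta$, and $f\ge t$ on $\cU_t$, the result follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AQ1} E. Arias-Castro and W. Qiao (2021). Moving up the cluster tree with the gradient flow. arXiv:2109.08362.

\bibitem{AQ2} E. Arias-Castro and W. Qiao (2021). An asymptotic equivalence between the mean-shift algorithm and the cluster tree. arXiv:2111.10298.

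\bibitem{AQ3} E. Arias-Castro and W. Qiao (2022). Clustering by hill-climbing: consistency results. arXiv:2202.09023.

\bibitem{BH} A. Banyaga and D. Hurtubise (2004). {\em Lectures on Morse Homology}. Kluwer.

\bibitem{beyn} W.-J. Beyn (1987). On the numerical approximation of phase portraits near stationary points. {\em SIAM J. Numer. Anal.} 24.

\bibitem{chacon} J. E. Chac\'on (2015). A population background for nonparametric density-based clustering. {\em Statist. Sci.} 30.

\bibitem{chazal} F. Chazal, A. Lieutier and J. Rossignac (2007). Normal-map between normal-compatible manifolds. {\em Internat. J. Comput. Geom. Appl.} 17.

\bibitem{CGW} Y.-C. Chen, C. R. Genovese and L. Wasserman (2017). Statistical inference using the Morse--Smale complex. {\em Electron. J. Stat.} 11.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis (2015). Curves of descent. {\em SIAM J. Control Optim.} 53.

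\bibitem{fukunaga} K. Fukunaga and L. Hostetler (1975). The estimation of the gradient of a density function, with applications in pattern recognition. {\em IEEE Trans. Inform. Theory} 21.

\bibitem{hartigan} J. A. Hartigan (1975). {\em Clustering Algorithms}. Wiley.

\bibitem{HL} F. R. Harvey and H. B. Lawson (2001). Finite volume flows and Morse theory. {\em Ann. of Math.} 153.

\bibitem{minervini} G. Minervini (2015). A current approach to Morse and Novikov theories. {\em Rend. Mat. Appl.}

\bibitem{more} J. J. Mor\'e (1993). Generalizations of the trust region problem. {\em Optim. Methods Softw.} 2.

\bibitem{moreau} J. J. Moreau (1977). Evolution problem associated with a moving convex set in a Hilbert space. {\em J. Differential Equations} 26.

\bibitem{PdM} J. Palis and W. de Melo (1982). {\em Geometric Theory of Dynamical Systems}. Springer.

\bibitem{shilnikov} L. P. Shilnikov (1967). On a Poincar\'e--Birkhoff problem. {\em Math. USSR Sb.} 3.

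\bibitem{ZC} Y. Zhang and Y.-C. Chen (2026). Gradient-guided density peak clustering. arXiv:2610.01050.

\end{thebibliography}

\end{document}
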